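# Root-n Inference for Generalized Linear Models from Õ(d) Adaptively Collected Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one linear functional of a $d$-dimensional generalized linear model, such as logistic regression, when the covariates are chosen by an unknown adaptive policy. Two effects bias the usual estimators. Adaptivity can inflate their error by a factor $\sqrt d$ at arbitrarily large sample sizes. Curvature of the link adds a bias that can matter until $n\approx d^2$, even for independent data. We show that both can be removed together. For every analytic link and every policy that keeps exploring, we obtain the dimension-free rate $n^{-1/2}$, with finite-sample confidence intervals, once $n\gtrsim d\log^3 n$. The estimator is one pass of SGD that reads the data backwards and replaces each residual by a random complex number whose mean is the residual and whose higher moments all vanish. It takes $O(nd)$ time and uses no sampling probabilities. If the policy stabilizes, averaging a few passes gives the classical limit law and Wald intervals. We also show that order $d\log d$ samples are necessary, and that no finite degree of smoothness can replace analyticity.

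## 1 Introduction

We observe $(x_1,y_1),\dots,(x_n,y_n)$ satisfying
$$y_t=g(x_t^\top\theta^*)+\eta_t,\qquad x_t\in\mathbb R^d, \tag{1}$$
where $g$ is a known link and $\eta_t$ is noise. Each $x_t$ is chosen by an unknown policy that may look at all earlier data. The goal is to estimate $v^\top\theta^*$ for a given unit vector $v$ and to attach a confidence interval to it. Logs of contextual bandits, adaptive trials and preference queries all have this form.

For a linear model with a well-conditioned fixed design, the error is $O(n^{-1/2})$ whatever the dimension. Each of the two features of (1) breaks this guarantee. Under adaptivity, later covariates are correlated with earlier noise, and the available confidence sets give intervals of length about $\sqrt{d/n}$ [1, 5, 6]. With a nonlinear link, the maximum likelihood estimator (MLE) can have bias of order $d/n$. Its known dimension-free bounds therefore need $n\gtrsim d^2$, in addition to a non-adaptive design [13, 18]. Mason, Jun and Jain [23] trace a $d^2$ term in logistic bandit regret to this bias and suggest that a corrected estimator could bring it closer to $d$.

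This leaves a basic question. *Is root-$n$ inference possible in (1), under an unknown adaptive policy, from a number of samples nearly linear in $d$?*

We answer it affirmatively. Beyond boundedness, we only require the policy to explore: the conditional second moment of $x_t$ must be bounded below. The policy need not converge, and we need not know which rounds were exploratory. Theorem 1 gives the root-$n$ rate. Theorem 2 gives the classical limit law when the policy stabilizes. Theorems 3 and 4 show that least squares fails under the same assumptions, and that our requirements on $n$ and $g$ cannot be weakened much. To our knowledge, no root-$n$ guarantee with $n\ll d^2$ was known for logistic regression under an unknown adaptive policy.

**Related Work.** For linear models, Lai and Wei [16] proved normality of least squares in fixed dimension under a stability condition. Deshpande et al. [4] introduced $W$-decorrelation and observed that it is implicit SGD run in reverse. Jain et al. [11] analyzed reverse-order SGD with tail averaging for linear dynamical systems. We use two ideas found in these works: reverse order makes the noise weights predictable, and the squared weights telescope (see [11, Claim 1]). Both arguments rely on the updates being affine. Reverse-order SGD was also used for nonlinear dynamical systems in [12], with guarantees on the Euclidean error.

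Without exploration, a $\sqrt d$ loss is unavoidable [14]. Lin et al. [22] avoid it in linear models in which few coordinates are adaptive. Their inference result needs a single adaptive coordinate and $n\gg d^2$, and they leave the case of several adaptive coordinates open. Mikusheva and Sølvsten [24] allow $d$ proportional to $n$ in linear models with linear feedback over finitely many periods. For nonlinear models, [20, 33] reweight by known sampling probabilities. Further asymptotic theory for adaptive M-estimation and for forward SGD appears in [8, 17, 29].

For independent data, the dimension restrictions for M-estimators go back to [10, 27]. The jackknife reaches $n\gg d^{3/2}$ for general estimating equations [21]. Proportional asymptotics are known for Gaussian covariates [31]. Higher-order bias corrections [15, 28] reach large dimension in other models but rely on independence.

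Adding imaginary noise to cancel Gaussian noise of known variance is due to Stefanski [30], and conformal martingales are preserved by holomorphic maps [7]. Our randomization has a similar purpose but needs no knowledge of the noise law. Our variance bound is an analogue of the Clark–Ocone formula [25]. Iterate averaging is classical [26].

**Paper Organization.** Section 2 states the assumptions, Section 3 the algorithm and Section 4 the results. Section 5 explains the argument. Complete proofs are in the appendix.

## 2 Problem Setting and Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^d$ and for the operator norm. Transposes are never conjugated. The pairs $(x_t,y_t)$ are adapted to a filtration $(\mathcal G_t)$, the parameter $\theta^*\in\mathbb R^d$ is deterministic, and $\eta_t$ is defined by (1).

**Assumption 1 (Bounded data, orthogonal noise).** For known $R$ and $S$, almost surely,
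$$\|x_t\|^2\le R,\qquad |x_t^\top\theta^*|\le S,\qquad |y_t|\le1,\qquad \mathbb E[x_t\eta_t\mid\mathcal G_{t-1}]=0 .$$

**Assumption 2 (Analytic link).** The link $g$ is real analytic near $[-S,S]$, and $g'>0$ on that interval.

**Assumption 3 (Exploration).** $\mathbb E[x_tx_t^\top\mid\mathcal G_{t-1}]\succeq\mu I$ almost surely, for some $\mu>0$.

We call the model *well specified* if $\mathbb E[\eta_t\mid\mathcal G_{t-1},x_t]=0$. Assumption 1 is weaker. It also covers i.i.d. data from a misspecified model, with $\theta^*$ solving the population score equation. The logistic and probit links satisfy Assumption 2. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(g,S)$.

**Remark.** The effective dimension is $R/\mu\ge d$. Suppose a policy draws $x_t$ from an isotropic distribution with probability $\epsilon_0$, and otherwise picks any admissible vector of norm $O(\sqrt d)$. Then $R=O(d)$ and $\mu=\epsilon_0$.

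**Problem Statement.** Given the ordered data and a fixed unit vector $v\in\mathbb R^d$, estimate $v^\top\theta^*$ to within $O(1/\sqrt{\mu n})$, uniformly over all policies satisfying the assumptions. This is the parametric rate for i.i.d. covariates with second moment $\mu I$.

## 3 Algorithm

Let $T_t(\theta)=\theta+\gamma\,(y_t-g(x_t^\top\theta))x_t$ be the SGD update, and start at $\theta^*$. Two forward steps give $T_2(\theta^*+\gamma\eta_1x_1)$. The map $T_2$ is built from $x_2$, which may depend on $\eta_1$, so the noise need not average out.

Two backward steps give $T_1(\theta^*+\gamma\eta_2x_2)$. Now the map is fixed before the noise is drawn, which suffices when it is affine. For a nonlinear link,
$$T_1(\theta^*+\gamma\eta_2x_2)=T_1(\theta^*)+\gamma\eta_2\,\nabla T_1[x_2]+\tfrac12\gamma^2\eta_2^2\,\nabla^2T_1[x_2,x_2]+\cdots,$$
and every term of order two or more can contribute bias. We would like to replace $\eta_2$ by a variable with the same mean and with all higher moments zero. No nonzero real variable has this property, but a complex one can.

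### 3.1 Reverse SGD with Complex Residuals

By Assumption 2 there is $\rho\in(0,1]$ such that $g$ is holomorphic near the convex set
$$U=\{u\in\mathbb C:\operatorname{dist}(u,[-S,S])\le\rho\},$$
with $g'\neq0$ and $|\arg g'|\le\pi/8$ on $U$. Fix constants $L\ge8(1+\max_U|g|)$ and $\lambda\ge2\max_U|g'|$. For the logistic link, $\rho=1/3$, $L=16$ and $\lambda=1$ work for every $S$.

Let $W(s)=\sum_{k\ge1}(-k)^{k-1}s^k/k!$ be the Lambert function, so that $W(s)e^{W(s)}=s$ for $|s|<1/e$. For $|w|\le L/8$ and $|\zeta|=L$, define
$$\xi(w,\zeta)=\zeta\,e^{W(w/\zeta)}=\zeta+w-\frac{w^2}{2\zeta}+\cdots .$$
If $\zeta$ is uniform on its circle, then $\mathbb E\,\xi=w$ and $\mathbb E\,\xi^k=0$ for every $k\ge2$ (Lemma 1).

With $\Pi$ the Euclidean projection of $\mathbb C$ onto $U$, our update is
$$h_t(u)=\xi\big(y_t-g(\Pi u),\zeta_t\big)-\lambda(u-\Pi u),\qquad G_t(\theta)=\theta+\gamma\,h_t(x_t^\top\theta)\,x_t. \tag{2}$$
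The projection matters only outside $U$. It allows the algorithm to start from zero.

> **Algorithm 1 (one pass).**
> **Input:** the data, a step size $\gamma$ and an averaging length $N$.
> 1. Draw $\zeta_1,\dots,\zeta_n$ uniformly from $\{|\zeta|=L\}$, independently of each other and of $\mathcal G_n$.
> 2. Set $\theta_n=0\in\mathbb C^d$.
> 3. For $t=n,n-1,\dots,1$, set $\theta_{t-1}=G_t(\theta_t)$.
>
> **Output:** $\hat\theta=\frac1N\sum_{j=0}^{N-1}\operatorname{Re}\theta_j$.

Each step uses $O(d)$ arithmetic operations and one evaluation each of $g$ and $\xi$. The output does not depend on $v$.

## 4 Main Results

Throughout, Assumptions 1–3 hold, $n\ge3$, and
$$\gamma\le\frac{c_0}{R\log^2n},\qquad N\ge \frac n2,\qquad \gamma\mu(n-N)\ge C_0\log n, \tag{3}$$
where $c_0$ and $C_0$ depend only on $(g,S)$. The choice $\gamma=c_0/(R\log^2n)$, $N=\lceil n/2\rceil$ does not use $\mu$. It satisfies (3) whenever
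$$n\ge C\,(R/\mu)\log^3n .$$

**Theorem 1 (Dimension-free error).** For every unit vector $v\in\mathbb R^d$ and $\delta\in(0,1)$, with probability at least $1-\delta-2n^{-2}$,
$$|v^\top(\hat\theta-\theta^*)|\le \frac{C\log(2/\delta)}{\sqrt{\mu n}} .$$
If the model is well specified, $\log(2/\delta)$ can be replaced by $\sqrt{\log(2/\delta)}+\sqrt{\gamma R}\,\log n\,\log(2/\delta)$.

For the next result, consider a sequence of problems with $g$, $S$ and $\mu$ fixed and $R\log^3n=o(n)$. Choose parameters satisfying (3) with $\gamma R\log^2n\to0$ and $N/n\to1$. This is possible, for example with $\gamma=(nR\log n)^{-1/2}$. Let $\bar\theta$ average $m$ passes over the same data with independent $\zeta$'s, where $m\le n$ and $m\to\infty$ arbitrarily slowly. Put
$$H_t=\mathbb E\big[g'(x_t^\top\theta^*)x_tx_t^\top\mid\mathcal G_{t-1}\big].$$

**Theorem 2 (Classical limit law).** Suppose $\mathbb E[x_tx_t^\top\mid\mathcal G_{t-1}]\preceq\Lambda I$ for a fixed $\Lambda$, and $\frac1n\sum_t\mathbb E\|H_t-H\|^2\to0$ for deterministic symmetric matrices $H=H^{(n)}$. Then
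$$\sqrt n\,v^\top(\bar\theta-\theta^*)=\frac1{\sqrt n}\sum_{t=1}^n v^\top H^{-1}x_t\eta_t+o_P(1).$$
Suppose further that the model is a well-specified logistic regression with $y_t\in\{0,1\}$, and that $\max_t\mathbb E|v^\top H^{-1}x_t|^3=O(1)$. Then
$$\frac{\sqrt n\,v^\top(\bar\theta-\theta^*)}{(v^\top\hat H^{-1}v)^{1/2}}\Rightarrow\mathcal N(0,1),\qquad \hat H=\frac1N\sum_{t=1}^N g'(\operatorname{Re}x_t^\top\theta_t)\,x_tx_t^\top,$$
where the $\theta_t$ are the iterates of the first pass.

These results have the following consequences.

1. Given a lower bound on $\mu$, Theorem 1 is a finite-sample confidence interval of length $O(1/\sqrt{\mu n})$. All $d$ coordinates may be chosen adaptively.
2. In a well-specified model, take $\gamma=c_0/(R\log^3n)$ and $n\ge C(R/\mu)\log^4n$. A union bound gives $\|\hat\theta-\theta^*\|_\infty=O_P\big(\sqrt{\log(2d)/(\mu n)}\big)$.
3. For logistic regression, the limiting variance in Theorem 2 is the inverse Fisher information. The complex noise therefore costs nothing asymptotically.
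4. For i.i.d. data the order is irrelevant, so Algorithm 1 becomes a streaming method with $O(d)$ memory.

The standard estimator does not satisfy Theorem 1, even for the identity link and however large $n$ is.

**Theorem 3 (Least squares loses $\sqrt d$).** Let $g(u)=u$, $d\to\infty$ and $n/(d\log d)\to\infty$, with $n$ even. There are well-specified instances with $R=d$ and $\mu=1/2$ on which
$$\sqrt{n/d}\,\big(\hat\theta^{\rm OLS}_1-\theta_1^*\big)\to-\frac{4}{15\sqrt2}\quad\text{in probability}.$$

Finally we give lower bounds for all estimators. Let $x_t$ be i.i.d. uniform on $\{\sqrt d\,\mathbf e_1,\dots,\sqrt d\,\mathbf e_d\}$, so that $R=d$ and $\mu=1$. Let $y_t\sim\mathrm{Bernoulli}(g(x_t^\top\theta^*))$ and $v=\mathbf 1/\sqrt d$. Call $(g,S,n,d)$ *hard* if every estimator of $v^\top\theta^*$ has error at least $d^{-1/4}$ with probability at least $1/3$, for some $\theta^*$ satisfying Assumption 1.

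**Theorem 4 (Limits).**

(a) For the logistic link and any $S>0$, there is $c>0$ such that $n\le c\,d\log d$ is hard for all large $d$.

(b) For every $k\ge1$ there are $S,\alpha>0$ and a $C^k$ link with $g'>0$ such that $n\le d^{1+\alpha}$ is hard for all large $d$.

Thus our sample size requirement is optimal up to a factor $\log^2 d$, and Assumption 2 cannot be replaced by a bound on finitely many derivatives.

## 5 Idea Behind Proofs

**A Family of Trajectories.** Each $G_t$ is nonexpansive, and exploration makes long compositions contract. We may therefore pretend that the pass starts at $\theta^*$. For every $t$, consider the pass that starts at $\theta^*$ and processes samples $t,t-1,\dots,1$. Let $M_t$ be a linear functional of its errors.

**Exact Martingales.** Going from $t-1$ to $t$ moves the starting point of the old pass from $\theta^*$ to $\theta^*+\gamma\,\xi(\eta_t,\zeta_t)x_t$. The old pass is determined by the past. While its linear predictors stay inside $U$, it is also holomorphic in its starting point. The randomization removes all Taylor terms of order two or more, and Assumption 1 removes the first. Hence $M_t$ is a martingale.

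**Dimension-Free Variance.** Along a single trajectory, the squared sensitivities to the individual samples telescope. This does not immediately help, because the increments of $M_t$ involve a different trajectory for each $t$. The key observation is that *the sensitivities are holomorphic too, so they are also martingales*. Each is the conditional expectation of the corresponding sensitivity along the final trajectory. Jensen's inequality moves the whole variance onto that one trajectory, where it telescopes.

**Staying in the Holomorphic Region.** We stop when some linear predictor strays from its true value. The variance bound survives stopping, and it applies to the predictors themselves. They fluctuate on the scale $\sqrt{\gamma R}$, so stopping is unlikely under (3).

## 6 Conclusion

In generalized linear models with analytic links, an unknown exploring policy does not prevent root-$n$ inference from nearly linearly many samples, and one pass of a first-order method achieves it.

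Several questions remain. There is a gap between $d\log d$ and $d\log^3n$. We assume bounded responses and bounded linear predictors, and our constants depend on the smallest slope of the link, which is exponentially small in $S$ for logistic regression. Finally, our exact limit law needs the policy to stabilize. Without that, we obtain intervals of the optimal order but not the optimal constant.

## Organization of the Appendix

Appendix A proves the basic properties of the update, and Appendix B proves contraction. Appendix C contains the main martingale argument. Appendices D, E and F prove Theorem 1, Theorem 2 and the lower bounds.

We use two published matrix inequalities.

- **Lieb–Thirring [19].** For positive semidefinite $P,Y$ and an integer $k\ge1$, $\operatorname{tr}(PYP)^k\le\operatorname{tr}(Y^kP^{2k})$.
- **Matrix Freedman [32].** Let $Y_t$ be symmetric $d\times d$ martingale differences with $\|Y_t\|\le a$ and $\|\sum_t\mathbb E[Y_t^2\mid\mathcal G_{t-1}]\|\le\sigma^2$ almost surely. Then $\mathbb P(\|\sum_tY_t\|\ge s)\le2d\exp\big(-s^2/(2\sigma^2+2as/3)\big)$.

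## A Basic Lemmas

**Lemma 1.** Let $|w|\le L/8$, let $\zeta$ be uniform on $\{|\zeta|=L\}$, and write $\xi=\xi(w,\zeta)$ and $W=W(w/\zeta)$. Then
$$|W|\le\tfrac16,\qquad |\xi|\le1.2L,\qquad \partial_w\xi=\frac1{1+W},\qquad \mathbb E\,\partial_w\xi=1 .$$
Moreover, for every $f$ holomorphic on $\{|z|<2L\}$,
$$\mathbb Ef(\xi)=f(0)+wf'(0),\qquad \mathbb E|f(\xi)-f(0)|^2\le3L^2\,\mathbb E|f'(\xi)|^2 . \tag{4}$$

*Proof.* The power series gives $|W|\le-W(-1/8)$. This is at most $1/6$ because $\frac16e^{-1/6}>\frac18$. The bound on $|\xi|$ follows, and $W'=e^{-W}/(1+W)$ gives the derivative.

Write $\zeta=Le^{i\phi}$. As $\phi$ runs over $[0,2\pi]$, the point $\xi=\zeta e^W$ traces a closed curve that winds once around $0$. Since $W=w/\xi$, we have $\zeta=\xi e^{-w/\xi}$, and so
$$i\,d\phi=\Big(\frac1\xi+\frac w{\xi^2}\Big)d\xi=(1+W)\frac{d\xi}{\xi}.$$
Cauchy's formula now gives the first identity in (4). It also gives $f'(0)=\mathbb E[f'(\xi)/(1+W)]$, and the choice $f(z)=z$ yields $\mathbb E\,\partial_w\xi=1$.

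We have $|d\xi/d\phi|\le1.44L$. By Wirtinger's inequality on the circle,
$$\mathbb E|f(\xi)-\mathbb Ef(\xi)|^2\le(1.44L)^2\,\mathbb E|f'(\xi)|^2 .$$
Also $|\mathbb Ef(\xi)-f(0)|^2=|wf'(0)|^2\le(0.15L)^2\,\mathbb E|f'(\xi)|^2$. Adding the two bounds proves the inequality in (4). ∎

Put $\kappa=\frac18\min_U|g'|$ and define the set of *gains*
$$\mathcal A=\{a\in\mathbb C:\operatorname{Re}a\ge\kappa,\ |a|\le2\lambda\}.$$
Write $P_t(a)=I-\gamma a\,x_tx_t^\top$. We take $c_0$ small enough that $\gamma R\le\min\{1,\kappa/(4\lambda^2)\}$.

**Lemma 2.** For all $u\ne u'$, we have $\frac{h_t(u')-h_t(u)}{u-u'}\in\mathcal A$. Hence $G_t(\theta)-G_t(\theta')=P_t(a)(\theta-\theta')$ for some $a\in\mathcal A$. For every $a\in\mathcal A$ and $r\in\mathbb C^d$,
$$\|P_t(a)r\|^2\le\|r\|^2-\gamma\kappa\,|x_t^\top r|^2. \tag{5}$$
In particular, $G_t$ is nonexpansive on $\mathbb C^d$.

*Proof.* On the interior of $U$ we have $-h_t'=g'/(1+W)$. By Lemma 1, this lies in the closed convex set of numbers $b$ with
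$$|\operatorname{Im}b|\le\operatorname{Re}b,\qquad \operatorname{Re}b\ge4\kappa,\qquad |b|\le\lambda .$$
Since $U$ is convex, every difference quotient of $-h_t$ on $U$ lies in the same set.

Let $p=\Pi u-\Pi u'$ and $q=u-u'-p$. Projection onto a convex set satisfies $\operatorname{Re}(p\bar q)\ge0$, so $|p|,|q|\le|u-u'|$. We have $h_t(u')-h_t(u)=bp+\lambda q$ for some $b$ as above. This has modulus at most $2\lambda|u-u'|$, and
$$\operatorname{Re}\big[(bp+\lambda q)\overline{(p+q)}\big]\ge(\operatorname{Re}b)\big(|p|^2+|q|^2-|p||q|\big)\ge\kappa|p+q|^2 .$$
This proves the first claim. For (5), expand:
$$\|P_t(a)r\|^2=\|r\|^2-\big(2\gamma\operatorname{Re}a-\gamma^2|a|^2\|x_t\|^2\big)|x_t^\top r|^2 .\qquad∎$$

The next lemma is deterministic, so its gains may depend on all of the data.

**Lemma 3.** Given vectors $v_0,\dots,v_t$ and gains $a_j\in\mathcal A$, define
$$r_0=v_0,\qquad r_j=P_j(a_j)r_{j-1}+v_j,\qquad p_j=x_j^\top r_{j-1}. \tag{6}$$
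Define $r'_j,p'_j$ in the same way from other gains $a'_j\in\mathcal A$. Then
$$\gamma\kappa\sum_{j=1}^t|p_j|^2\le2\max_{j\le t}\|r_j\|\sum_{j=0}^t\|v_j\|, \tag{7}$$
$$\sum_{j=1}^t|p'_j-p_j|^2\le C\sum_{j=1}^t|a'_j-a_j|^2|p_j|^2 . \tag{8}$$

*Proof.* By (5),
$$\gamma\kappa|p_j|^2\le\|r_{j-1}\|^2-\|r_j-v_j\|^2\le\|r_{j-1}\|^2-\|r_j\|^2+2\|r_j\|\|v_j\| .$$
Summing gives (7).

Let $\Delta_j=r'_j-r_j$, $s_j=p'_j-p_j$ and $b_j=(a'_j-a_j)p_j$. Then $\Delta_j=P_j(a_j')\Delta_{j-1}-\gamma b_jx_j$, and $|x_j^\top P_j(a'_j)\Delta_{j-1}|\le|s_j|$. Therefore
$$\|\Delta_j\|^2-\|\Delta_{j-1}\|^2\le-\gamma\kappa|s_j|^2+2\gamma|b_j||s_j|+\gamma^2R|b_j|^2\le-\tfrac12\gamma\kappa|s_j|^2+C\gamma|b_j|^2 .$$
Summing and using $\Delta_0=0$ gives (8). ∎

We also need the martingale John–Nirenberg inequality, whose short proof we include.

**Lemma 4.** Let $(X_t)_{t\le n}$ be a complex martingale for a filtration $(\mathcal F_t)$, with $X_0=0$. Suppose $|X_t-X_{t-1}|\le b$ and $\mathbb E[|X_n-X_t|^2\mid\mathcal F_t]\le b^2$ for all $t$. Then $\mathbb P(\max_t|X_t|\ge3kb)\le4^{-k}$ for every integer $k\ge1$.

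*Proof.* Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $|X_t-X_{\sigma_i}|\ge2b$. Doob's inequality gives $\mathbb P(\sigma_{i+1}\le n\mid\mathcal F_{\sigma_i})\le1/4$ on $\{\sigma_i\le n\}$. Between consecutive times the martingale moves by less than $3b$. So $\max_t|X_t|\ge3kb$ forces $\sigma_k\le n$. ∎

## B Contraction

Split time into consecutive blocks of length $B=\lceil3/(\gamma\lambda\mu)\rceil\le C/(\gamma\mu)$. Call a complete block $\{s+1,\dots,s+B\}$ *good* if
$$\|P_{s+B}(\lambda)\cdots P_{s+1}(\lambda)\|\le\tfrac12,$$
and *bad* otherwise.

**Lemma 5.** With probability at least $1-n^{-2}$, no block is bad.

*Proof.* Let $k=\lceil4\log n\rceil$. For small $c_0$ we have $2k\gamma\lambda R\le1$, and hence $P_t(\lambda)^{2k}\preceq I-k\gamma\lambda\,x_tx_t^\top$. Set $Y_s=I$ and $Y_t=P_t(\lambda)Y_{t-1}P_t(\lambda)$. Lieb–Thirring and Assumption 3 give
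$$\mathbb E[\operatorname{tr}Y_t^k\mid\mathcal G_{t-1}]\le(1-k\gamma\lambda\mu)\operatorname{tr}Y_{t-1}^k .$$
Thus $\mathbb E\operatorname{tr}Y_{s+B}^k\le de^{-3k}$. By Markov's inequality, the block is bad with probability at most $4^kde^{-3k}\le dn^{-4}$. Condition (3) implies $d\le R/\mu\le n$, and there are at most $n$ blocks. ∎

The gains met by the algorithm depend on future data, so this argument does not apply to them directly. Inequality (8) transfers the conclusion.

**Lemma 6.** Suppose no bad block ends before time $t$. Then for all $j\le t$ and all gains in $\mathcal A$,
$$\|P_t(a_t)\cdots P_{j+1}(a_{j+1})\|\le\beta_{t-j},\qquad\text{where }\beta_k=\min\{1,Ce^{-ck/B}\}.$$
The same bound holds for the product in the opposite order.

*Proof.* Run (6) across one good block, starting from a unit vector and with no further inputs. Do this once with the gains $a_i$ and once with $a'_i=\lambda\in\mathcal A$.

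The second run loses at least $3/4$ of its squared norm, and at most $2\gamma\lambda|p'_i|^2$ at step $i$. So $\gamma\sum_i|p_i'|^2\ge c$. By (8), $\sum_i|p'_i|^2\le C\sum_i|p_i|^2$. By (5), the first run therefore loses a constant fraction of its squared norm.

Hence the product over any good block has norm at most $e^{-c}$. The interval $(j,t]$ contains at least $(t-j)/B-3$ good blocks, and all other factors have norm at most one. Finally, the product in the opposite order is the transpose. ∎

## C The Martingale Argument

Let $\mathcal F_t=\mathcal G_t\vee\sigma(\zeta_1,\dots,\zeta_t)$. Since the $\zeta$'s are independent of $\mathcal G_n$, we still have $\mathbb E[x_t\eta_t\mid\mathcal F_{t-1}]=0$. For $0\le j\le t$, define
$$\Phi_{j,t}=G_{j+1}\circ\cdots\circ G_t,\qquad z_{j,t}=\Phi_{j,t}(\theta^*),\qquad \xi_t=\xi(\eta_t,\zeta_t),$$
with $\Phi_{t,t}$ the identity. Note that $G_t(\theta^*)=\theta^*+\gamma\xi_tx_t$.

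### C.1 Stopping

Fix $\varepsilon$ with $2L\sqrt{\gamma R}\le\varepsilon\le\rho/4$. No constant in this appendix depends on $\varepsilon$. Say that an *alarm* occurs at time $t$ if a bad block ends at $t$, or if
$$\max_{1\le j\le t}|x_j^\top(z_{j,t}-\theta^*)|>\varepsilon .$$
Let $\tau$ be the time of the first alarm, or $n$ if there is none. It is a stopping time.

Let $\mathcal O=\{\theta\in\mathbb C^d:\|\theta-\theta^*\|<\varepsilon/\sqrt R\}$. On the event $\{\tau\ge t\}\in\mathcal F_{t-1}$, nonexpansiveness gives
$$|x_j^\top(\Phi_{j,t-1}(\theta)-\theta^*)|<2\varepsilon\le\rho/2\qquad\text{for all }\theta\in\mathcal O,\ 1\le j\le t-1. \tag{9}$$
So, along any trajectory started in $\mathcal O$ at time $t-1$, every update is holomorphic near the point where it is applied. Moreover $\theta^*+\gamma zx_t\in\mathcal O$ whenever $|z|<2L$. In particular, $G_t(\theta^*)\in\mathcal O$.

**Lemma 7.** Let $\varphi$ be an $\mathcal F_{t-1}$-measurable random function that, on $\{\tau\ge t\}$, is holomorphic and uniformly bounded on $\mathcal O$. Then on that event,
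$$\mathbb E[\varphi(G_t(\theta^*))\mid\mathcal F_{t-1}]=\varphi(\theta^*).$$

*Proof.* Condition also on $(x_t,y_t)$, and apply (4) to $z\mapsto\varphi(\theta^*+\gamma zx_t)$. The result is $\varphi(\theta^*)+\gamma\eta_tx_t^\top\nabla\varphi(\theta^*)$. The last term is bounded and has mean zero given $\mathcal F_{t-1}$. ∎

### C.2 Functionals and Their Sensitivities

Let $v_0,\dots,v_n$ be real vectors with $v_j$ measurable with respect to $\mathcal G_j$. Suppose that, for deterministic $K_0\le K_1$,
$$\sum_{j}\|v_j\|\le K_1,\qquad \max_t\sum_{j\le t}\beta_{t-j}\|v_j\|\le K_0 .$$
Put $b=\sqrt{\gamma K_0K_1}$, and define
$$F_t(\theta)=\sum_{j=0}^tv_j^\top\big(\Phi_{j,t}(\theta)-\theta^*\big),\qquad M_t=F_t(\theta^*).$$
Then $M_0=0$ and $M_t=F_{t-1}(G_t(\theta^*))$.

For $1\le j\le t\le\tau$, let $a_{j,t}=-h_j'(x_j^\top z_{j,t})$. This derivative exists by (9) and belongs to $\mathcal A$ by Lemma 2. Let $r_{j,t}$ and $p_{j,t}$ solve (6) with the gains $a_{1,t},\dots,a_{t,t}$. The chain rule gives
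$$r_{j,t}=\nabla F_j(z_{j,t}),\qquad p_{j,t}=x_j^\top\nabla F_{j-1}(z_{j-1,t}). \tag{10}$$

We also use the linearization at $\theta^*$. Let $\hat r_j$ and $\hat p_j$ solve (6) with the gains $\hat a_j=-h'_j(x_j^\top\theta^*)$, for all $j\le n$. Set
$$\hat M_t=\gamma\sum_{j=1}^t\hat p_j\,\xi_j .$$
Since $\hat r_{j-1}$ is $\mathcal F_{j-1}$-measurable, $\hat M$ is a martingale. By (9) and Cauchy's estimate for $h_j''$, we have $|a_{j,t}-\hat a_j|\le C\varepsilon$ for $j\le t\le\tau$.

Lemma 6 shows that $\|r_{j,\tau}\|,\|\hat r_j\|\le K_0$ for $j\le\tau$. Lemma 3 then gives the pathwise bounds
$$\gamma^2\sum_{j\le\tau}\big(|p_{j,\tau}|^2+|\hat p_j|^2\big)\le Cb^2,\qquad \gamma^2\sum_{j\le\tau}|p_{j,\tau}-\hat p_j|^2\le C\varepsilon^2b^2 . \tag{11}$$

**Proposition 1.** For every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
$$\max_{t\le\tau}|M_t|\le Cb\log(2/\delta),\qquad \max_{t\le\tau}|M_t-\hat M_t|\le C\varepsilon b\log(2/\delta).$$
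Moreover, $\mathbb E|M_\tau-\hat M_\tau|^2\le C\varepsilon^2b^2$.

*Proof.* **Step 1: increments.** Lemma 7 with $\varphi=F_{t-1}$ shows that $M_{t\wedge\tau}$ is a martingale. For $t\le\tau$, the function $F_{t-1}$ is $K_0$-Lipschitz by Lemmas 2 and 6. So, up to time $\tau$, the increments of both $M$ and $\hat M$ are at most $2L\gamma\sqrt R\,K_0\le\varepsilon b$ in modulus.

**Step 2: sensitivities are martingales.** Fix $j<t$. On $\{\tau\ge t\}$, consider
$$\varphi(\theta)=x_j^\top\nabla F_{j-1}\big(\Phi_{j-1,t-1}(\theta)\big).$$
This function is $\mathcal F_{t-1}$-measurable. It is holomorphic on $\mathcal O$ by (9), and bounded there by $\sqrt R K_1$. By (10), $\varphi(\theta^*)=p_{j,t-1}$ and $\varphi(G_t(\theta^*))=p_{j,t}$.

Lemma 7 therefore shows that $(p_{j,t\wedge\tau})_{t\ge j}$ is a martingale on $\{\tau\ge j\}$. On that event,
$$p_{j,j}=\mathbb E[\,p_{j,\tau}\mid\mathcal F_j]. \tag{12}$$

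**Step 3: variance.** Take either $q_t=0$ for all $t$, or $q_t=\hat p_t$ for all $t$. Let $X_t$ be $M_{t\wedge\tau}$ in the first case and $(M-\hat M)_{t\wedge\tau}$ in the second. On $\{\tau\ge t\}$,
$$X_t-X_{t-1}=f_t(\xi_t)-f_t(0),\qquad f_t(z)=F_{t-1}(\theta^*+\gamma zx_t)-\gamma q_tz .$$
The function $f_t$ does not involve $\zeta_t$ and is holomorphic for $|z|<2L$. By (10), $f_t'(\xi_t)=\gamma(p_{t,t}-q_t)$.

Use orthogonality of increments and (4), and then (12) with Jensen's inequality. For every $s$,
$$\begin{aligned}\mathbb E\big[|X_n-X_s|^2\mid\mathcal F_s\big]&\le3L^2\gamma^2\sum_{t>s}\mathbb E\big[\mathbf 1_{t\le\tau}\,|p_{t,t}-q_t|^2\mid\mathcal F_s\big]\\&\le3L^2\gamma^2\,\mathbb E\Big[\sum_{s<t\le\tau}|p_{t,\tau}-q_t|^2\,\Big|\,\mathcal F_s\Big].\end{aligned}$$
By (11), this is at most $Cb^2$ in the first case and $C\varepsilon^2b^2$ in the second. Lemma 4 and Step 1 finish the proof. ∎

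## D Proof of Theorem 1

**Alarms are unlikely.** Set $\varepsilon=C_1\sqrt{\gamma R}\log n$, where $C_1\ge2L$ is a large constant. After fixing $C_1$, take $c_0$ small enough that $\varepsilon\le\rho/4$.

Fix $j\ge1$, let $v_j=x_j$, and let all other inputs be zero. We may take $K_0=K_1=\sqrt R$, so $b=\sqrt{\gamma R}$. For $t\ge j$ we have $M_t=x_j^\top(z_{j,t}-\theta^*)$. Proposition 1 with $\delta=n^{-3}$ gives $\max_{t\le\tau}|M_t|\le\varepsilon$, provided $C_1$ is large.

Let $\mathcal E$ be the event that no alarm occurs. A union bound over $j$, together with Lemma 5, gives $\mathbb P(\mathcal E)\ge1-2n^{-2}$.

**The starting point is forgotten.** Assumptions 1 and 3 give $\|\theta^*\|\le S/\sqrt\mu$. The iterates of the algorithm are $\theta_j=\Phi_{j,n}(0)$. On $\mathcal E$, Lemmas 2 and 6 and condition (3) with $C_0$ large give
$$\|\theta_j-z_{j,n}\|\le\beta_{n-N}\|\theta^*\|\le n^{-2}\mu^{-1/2}\qquad\text{for all }j\le N. \tag{13}$$

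**The average.** From now on, take $v_j=v/N$ for $0\le j<N$ and $v_j=0$ otherwise. Then $K_1=1$, and we may take $K_0=\min\{1,CB/N\}$. Hence
$$b^2\le \frac{C\gamma B}{N}\le \frac{C}{\mu n}.$$
On $\mathcal E$ we have $\tau=n$, and (13) gives
$$\big|v^\top(\hat\theta-\theta^*)-\operatorname{Re}M_\tau\big|\le n^{-2}\mu^{-1/2}. \tag{14}$$
The first bound of Proposition 1 proves the first claim.

Now suppose the model is well specified. Given $\mathcal F_{t-1}$ and $x_t$, the variable $\mathbf 1_{t\le\tau}\operatorname{Re}(\gamma\hat p_t\xi_t)$ is centered and bounded by the known quantity $2L\gamma|\hat p_t|\mathbf 1_{t\le\tau}$. By (11), the squares of these bounds sum to at most $Cb^2$. Hoeffding's lemma then gives $|\operatorname{Re}\hat M_\tau|\le Cb\sqrt{\log(4/\delta)}$ with probability at least $1-\delta/2$. Combining this with the second bound of Proposition 1 proves the second claim. ∎

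## E Proof of Theorem 2

In this appendix, constants may also depend on $\mu$ and $\Lambda$. Note that $\varepsilon\to0$, $\gamma R\to0$ and $\gamma N\to\infty$. Write $g'_t=g'(x_t^\top\theta^*)$.

**Averaging over passes.** Lemma 1 gives $\mathbb E[\xi_t\mid\mathcal G_n]=\eta_t$ and $\mathbb E[\hat a_t\mid\mathcal G_n]=g'_t$. Let $\bar r_t$ solve (6) with the real gains $g'_t$. Since the $\zeta_t$ are independent,
$$\mathbb E[\hat M_n\mid\mathcal G_n]=\bar M:=\gamma\sum_{t=1}^n\bar r_{t-1}^\top x_t\eta_t .$$
By (7), the quantity $\gamma^2\sum_{t\le n}|\hat p_t|^2$ is at most $C/n$ when no block is bad, and at most $C\gamma$ always. With Lemma 5, this gives $\mathbb E|\hat M_n|^2\le C/n$. So the average of $\hat M_n$ over $m$ conditionally independent passes equals $\bar M+O_P((mn)^{-1/2})$.

With probability at least $1-2/n$, the event $\mathcal E$ holds in every pass. The average of $M_\tau-\hat M_\tau$ over the passes has second moment at most $C\varepsilon^2/n$, by Proposition 1. Hence (14) yields
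$$v^\top(\bar\theta-\theta^*)=\bar M+o_P(n^{-1/2}). \tag{15}$$

**Identifying the weights.** Each $H_t$ lies between $cI$ and $CI$, so the same holds for $H$ when $n$ is large. Put $q=H^{-1}v/(\gamma N)$ and $\Delta_t=\bar r_t-q\mathbf 1_{t<N}$. Then $\|\Delta_0\|\le C\|q\|$, and for $1\le t<N$,
$$\Delta_t=\Delta_{t-1}-\gamma\big(g'_tx_tx_t^\top(\Delta_{t-1}+q)-Hq\big).$$
The bracket has conditional mean $H_t\Delta_{t-1}+(H_t-H)q$. Its conditional second moment is at most $CR(\|\Delta_{t-1}\|^2+\|q\|^2)$. Expanding the square and using Young's inequality gives, for large $n$,
$$\mathbb E\|\Delta_t\|^2\le(1-c\gamma)\,\mathbb E\|\Delta_{t-1}\|^2+C\gamma\big(\mathbb E\|H_t-H\|^2+\gamma R\big)\|q\|^2 .$$
In particular, $\mathbb E\|\bar r_{N-1}\|^2\le C\|q\|^2$. For $t\ge N$ there is no input, so $\mathbb E\|\bar r_t\|^2\le(1-c\gamma)\,\mathbb E\|\bar r_{t-1}\|^2$. Summing both recursions,
$$\sum_{t<n}\mathbb E\|\Delta_t\|^2\le C\|q\|^2\Big(\frac1\gamma+\sum_t\mathbb E\|H_t-H\|^2+n\gamma R\Big)=o\Big(\frac1{\gamma^2n}\Big).$$
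Now
$$\bar M-\frac1N\sum_{t\le N}v^\top H^{-1}x_t\eta_t=\gamma\sum_{t\le n}\Delta_{t-1}^\top x_t\eta_t .$$
The right side is a martingale sum with second moment $o(1/n)$. Since $N/n\to1$, replacing $N$ by $n$ on the left also costs $o(1/n)$ in mean square. With (15), this proves the expansion.

**The logistic case.** Here $\mathbb E[\eta_t^2\mid\mathcal G_{t-1},x_t]=g'_t$. The total conditional variance of the leading term is therefore
$$\frac1n\sum_tv^\top H^{-1}H_tH^{-1}v=v^\top H^{-1}v+o_P(1),$$
and $v^\top H^{-1}v$ is bounded away from $0$ and $\infty$. The third moment bound gives the Lindeberg condition. A martingale array that satisfies this condition and whose total conditional variance tends to one is asymptotically standard normal [9, Corollary 3.1]. This proves the claim with $H$ in place of $\hat H$.

On $\mathcal E$, (13) gives $\max_{t\le N}|x_t^\top(\theta_t-\theta^*)|\le\varepsilon+o(1)\to0$. So $\hat H$ is within a factor $1\pm o(1)$ of $\frac1N\sum_{t\le N}g'_tx_tx_t^\top$ in the semidefinite order. By matrix Freedman with $a=CR$ and $\sigma^2=CRn$, the latter matrix is within $o_P(1)$ of $\frac1N\sum_{t\le N}H_t$. Hence $\|\hat H-H\|=o_P(1)$, which completes the proof. ∎

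## F Lower Bounds

### F.1 Proof of Theorem 3

Let $\theta^*=0$, and let each $y_t$ be a fresh uniform sign. For $t\le n/2$, draw $x_t$ uniformly from $\{\sqrt d\,\mathbf e_i\}_{i\le d}$. Let $\Xi$ be $\sum_{t\le n/2}x_ty_t$ with its first coordinate set to zero. Put $w=\Xi/\|\Xi\|$, or $w=\mathbf e_2$ if $\Xi=0$, and let $u=\mathbf e_1+w$.

For $t>n/2$, draw $x_t$ as before with probability $1/2$, and otherwise set $x_t=u$. The assumptions hold with $R=d$ and $\mu=1/2$.

By matrix Freedman, $\frac1n\sum_tx_tx_t^\top=A+o_P(1)$ in operator norm, where $A=\frac34I+\frac14uu^\top$. Since $A^{-1}=\frac43(I-\frac15uu^\top)$, we have $A^{-1}\mathbf e_1=\frac{16}{15}\mathbf e_1-\frac4{15}w$. The score $Z=\sum_tx_ty_t$ has norm $O_P(\sqrt{nd})$. Therefore
$$\hat\theta_1^{\rm OLS}=\frac1n\Big(\frac{16}{15}Z_1-\frac4{15}w^\top Z\Big)+o_P\big(\sqrt{d/n}\big).$$

Second moment bounds give $Z_1=O_P(\sqrt n)$ and $w^\top Z=\|\Xi\|+O_P(\sqrt n)$. In the expansion of $\|\sum_{t\le n/2}x_ty_t\|^2$, the diagonal terms sum to $nd/2$, and the remaining terms have mean zero and total variance $O(n^2d)$. Removing the first coordinate changes this squared norm by $O_P(n)$. So $\|\Xi\|=(1+o_P(1))\sqrt{nd/2}$, and the theorem follows. ∎

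### F.2 Proof of Theorem 4

We use the standard moment matching method (see, for example, [3]). Let $J=g([-S,S])$. Let $E_\ell$ be the error of best uniform approximation of $g^{-1}$ on $J$ by polynomials of degree at most $\ell$. By Hahn–Banach duality, there are two probability measures on $J$ with the same first $\ell$ moments whose integrals of $g^{-1}$ differ by $2E_\ell$.

Draw $\pi_1,\dots,\pi_d$ i.i.d. from one of these measures, and set $\theta^*_i=g^{-1}(\pi_i)/\sqrt d$. Then
$$v^\top\theta^*=\frac1d\sum_ig^{-1}(\pi_i),$$
which is within $d^{-1/3}$ of its mean with probability $1-o(1)$.

Suppose no coordinate is sampled more than $\ell$ times. The likelihood is then a product of polynomials of degree at most $\ell$, one in each $\pi_i$. So, given the covariates, the labels have the same law under both priors. Some coordinate is sampled more than $\ell$ times with probability at most $d\,(en/(d\ell))^\ell$.

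It follows that the problem is hard for large $d$ whenever
$$E_\ell\ge2d^{-1/4}\qquad\text{and}\qquad d\Big(\frac{en}{d\ell}\Big)^\ell\to0 . \tag{16}$$
Indeed, an estimator with error below $d^{-1/4}$ with probability above $2/3$ would distinguish two laws whose total variation distance is $o(1)$.

(a) Let $\omega=\tanh(S/4)$, and parametrize $J$ by $2p-1=\tanh(S/2)\cos\phi$. Then
$$\log\frac p{1-p}=\log\frac{1+2\omega\cos\phi+\omega^2}{1-2\omega\cos\phi+\omega^2}=4\sum_{j\text{ odd}}\frac{\omega^j}{j}\cos j\phi .$$
A polynomial of degree at most $\ell$ in $p$ is orthogonal to $\cos j\phi$ for $j>\ell$. Hence $E_\ell\ge\omega^{\ell+2}/(\ell+2)$. Take $\ell=\lceil c_1\log d\rceil$ with $c_1$ small enough for the first condition in (16). Then take $c$ small enough for the second.

(b) Define $g^{-1}(p)=(p-\frac12)+|p-\frac12|^{k+1/2}$ near $p=\frac12$. For small $S$, this defines a $C^k$ link on $[-S,S]$ with $g'>0$ and values in $(0,1)$.

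Bernstein's theorem [2] states that, for $\beta>0$ not an even integer, the best degree-$\ell$ uniform approximation of $|s|^\beta$ on $[-1,1]$ has error of exact order $\ell^{-\beta}$. By rescaling, $E_\ell\ge c\,\ell^{-k-1/2}$. Take $\ell=\lceil d^{2\alpha}\rceil$ with $2\alpha(k+\frac12)<\frac14$. Both conditions in (16) then hold for $n\le d^{1+\alpha}$. ∎
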